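# THE WORST CASE OF A PARALLEL NONGRADIENT ALGORITHM ON SUMS OF ABSOLUTE VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel algorithm of Chazan and Miranker minimizes a positive definite quadratic in $m$ variables in $m$ steps. We show that, with exact line searches and sufficiently short auxiliary vectors, it also terminates on almost every sum of $N\ge m$ absolute values of affine functions. For each fixed $m\ge2$, the worst-case number of steps in this setting has order exactly $N^{m-1}$. With $N=28(m-1)$ the number of steps can exceed $2^m$. The examples have real coefficients of unrestricted size.

## 1. Introduction

This paper asks how far the finite termination of the algorithm of Chazan and Miranker [4] extends beyond quadratics, and at what cost. Their algorithm, a parallel relative of Powell's method [9], makes $m$ simultaneous line minimizations in a common direction at each step. They showed that $m$ steps suffice for a positive definite quadratic, and left the speed on other functions open.

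We study the functions

$$f(x)=\sum_{i=1}^N|r_i(x)|,\qquad r_i(x)=\langle a_i,x\rangle-b_i,\qquad x\in R^m,\quad N\ge m\ge2. \tag{1.1}$$

When the auxiliary vectors of the algorithm are short, the $m$ minimizations of a step generically end on one hyperplane $r_i=0$. The next $m-1$ moves stay in that hyperplane. The algorithm therefore becomes a simplex method with long steps, which always releases its oldest hyperplane.

We prove two bounds, for arbitrary starting data with independent vectors, scaled down sufficiently. For almost all coefficients in (1.1), a minimum is reached within

$$m\binom N{m-1}\le m\left(\frac{eN}{m-1}\right)^{m-1}$$

steps. If $N\ge14(m-1)$, there is an open set of coefficients on which at least

$$4(m-1)\left\lfloor\frac N{14(m-1)}\right\rfloor^{m-1}$$

steps are needed. Thus in fixed dimension the algorithm can be made to search a positive fraction of all the lines in which the hyperplanes meet. The lower bound is the main result.

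Descent along these lines is a familiar method of least absolute deviations regression; see Barrodale and Roberts [3], Li and Arce [7], and especially Wesolowsky [11], whose descent is of the kind that appears here. Releasing hyperplanes in rotation resembles Cunningham's round-robin pivot rule [5]. The closest lower bounds that we know concern that rule. Avis and Friedmann [2] obtained $\Omega(2^{m/5})$ pivots for linear programs on $m$-cubes, and Thomas [10] obtained $2^{m/4}$ on abstract cubes.

In fixed dimension, deformed products give order $N^{\lfloor m/2\rfloor}$ for several classical rules [1]. By the upper bound theorem [8], a polytope with $N$ facets cannot have a larger order of vertices. For $m\ge3$ our bound is therefore beyond any example confined to the edges of one such polytope.

Two ideas are borrowed. Running a lower-dimensional example back and forth goes back to Klee and Minty [6]. Using continual activity to keep a rule away from a profitable move is a theme of [2] and [10]. The difficulty here is to do both while gaining a factor of order $N$ from every additional dimension.

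Section 2 describes the algorithm and proves the upper bound. Section 3 outlines the lower bound, which is proved in §§ 4, 5 and 6.

*Remark on the model.* All line minimizations are exact. The coefficients in our examples differ enormously in size, and we claim no bound on their length in bits. The results say nothing about rates under a fixed condition number.

## 2. Description of the algorithm and the case of sums of absolute values

The *data* consist of a point $p_1$, independent vectors $v^1,\dots,v^m$, independent unit vectors $u_1,\dots,u_m$ (indexed modulo $m$), and positive numbers $\beta_1,\beta_2,\dots$. To run the algorithm *at scale* $\tau>0$, put

$$P_1^j=p_1+\tau(v^1+\dots+v^j),\qquad j=0,\dots,m.$$

Step $n$ uses the direction $e_n=P_n^1-P_n^0$. For $j=1,\dots,m$, let $P_{n+1}^{j-1}$ minimize $f$ on the line $P_n^j+Re_n$. Then put

$$P_{n+1}^m=P_{n+1}^{m-1}+\tau\beta_nu_n .$$

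The iterates are $p_n=P_n^0$. For $\tau=1$ this is the algorithm of [4], written in terms of the vertices of its polygonal path. Changing the scale is equivalent to dilating $f$ about $p_1$.

Let $E_n=p_1+\operatorname{span}(v^1,\dots,v^n)$ for $n\le m$, and $E_n=R^m$ for $n>m$.

**LEMMA 2.1.** *Suppose that $P_s^0,\dots,P_s^m$ are affinely independent for every $s\le n$. Then the $m$ minimizers found at step $s$ span a hyperplane $\Pi_s$, and the line through $P_n^0$ and $P_n^1$ is*

$$E_n\cap\bigcap_{\max(1,n-m+1)\le s<n}\Pi_s .$$

*Proof.* The points $P_s^1,\dots,P_s^m$ are affinely independent modulo $e_s$. So are the minimizers, which therefore span a hyperplane not parallel to $e_s$.

Let $A_s^j$ be the affine hull of $P_s^0,\dots,P_s^j$. The first $j$ minimizers lie in $A_s^j\cap\Pi_s$, which has dimension $j-1$. Hence $A_{s+1}^{j-1}=A_s^j\cap\Pi_s$. Iterate this identity, using $A_1^j=E_j$ and $A_s^m=R^m$. ∎

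Now let $f$ be given by (1.1), and let $H_i=\{r_i=0\}$. We say that term $i$ *stops* a line at $\xi\in H_i$ if both one-sided slopes of $f-|r_i|$ along the line at $\xi$ are strictly smaller in absolute value than the slope of $r_i$. By convexity, $\xi$ is then the only minimizer on the line.

This property is stable: after a small change in the line and the coefficients, the same term stops the line at a nearby point. Indeed, the residuals that do not vanish at $\xi$ keep their signs. Each remaining term contributes, up to a small error, a slope between its former left and right slopes.

Define *edge descent* by

$$\ell_n=E_n\cap\bigcap_{\max(1,n-m+1)\le s<n}H_{i_s}, \tag{2.1}$$

where $i_s$ is the term that stops $\ell_s$. It is defined for as long as each $\ell_n$ is a line stopped by some term.

**LEMMA 2.2.** *Suppose that edge descent is defined for $n$ steps and that $\langle a_i,u_j\rangle\ne0$ for all $i,j$. Then at every sufficiently small scale, all minimizers in the first $n$ steps are unique, and $p_{s+1}=\ell_s\cap H_{i_s}$ for $s\le n$.*

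*Proof.* Assume inductively that the earlier hyperplanes $\Pi$ are the corresponding $H$, and that $P_s^0,\dots,P_s^m$ are independent and tend to $p_s$ as $\tau\to0$. By Lemma 2.1, the lines searched at step $s$ are parallel to $\ell_s$ and tend to it. For small $\tau$, term $i_s$ stops all of them. Thus $\Pi_s=H_{i_s}$, and the minimizers tend to $p_{s+1}=\ell_s\cap H_{i_s}$. Since $u_s$ is not parallel to $\Pi_s$, the next $m+1$ points are independent. ∎

**THEOREM 2.1.** *Fix the data. For almost every choice of coefficients in (1.1), the algorithm at every sufficiently small scale reaches a minimum of $f$ within $m\binom N{m-1}$ steps.*

*Proof.* For $j\le m$, intersect $E_j$ with any $j-1$ of the hyperplanes. For almost all coefficients the result is a line on which the remaining residuals are nonconstant and have distinct zeros, and no signed sum of all their slopes vanishes. Such a line is stopped by some term. Hence edge descent is defined forever. The condition on the $u_j$ also holds almost everywhere, so by Lemma 2.2 it suffices to study edge descent.

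For $n\ge m$, the point $p_{n+1}$ is the minimizer on one of $\binom N{m-1}$ lines, and it lies on exactly $m$ hyperplanes. Every move decreases $f$ strictly.

Suppose that $p_{n+1}=\dots=p_{n+m}=p$. Each hyperplane released at $p$ is taken back at once, so $\ell_n,\dots,\ell_{n+m-1}$ are all $m$ lines of the arrangement through $p$. Take the $m$ vanishing residuals as coordinates. Near $p$, the function $f$ is a sum of functions of one coordinate each, and $p$ is minimal along every axis. Hence $p$ minimizes $f$.

A nonoptimal point thus occurs at most $m-1$ times among $p_{m+1},p_{m+2},\dots$. The number of steps is at most $m+(m-1)\binom N{m-1}\le m\binom N{m-1}$. ∎

## 3. Outline of the proof of the lower bound

We build a closed polygon consisting of a long run and a short return. Each is a path of edge descent, and their two objectives differ by an affine function. In the plane the long run is a zigzag.

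To add a coordinate $z$, we place copies of the two runs alternately on $2k$ levels and join them by ramps. Increasing $z$ is very profitable, and the hyperplane holding the path at its level is released after a fixed number of steps. We arrange for the path to meet a second hyperplane of the same level just before the first is released. The coordinate $z$ is then never free to move alone.

Only a bounded number of hyperplanes may be spent on a level, however long its run. Five suffice, because the first coordinate of the zigzag is periodic. Two of the five have moderate weights. The path crosses them when the objective is falling steeply, and is stopped by them when it is falling gently.

Section 4 gives the planar example and these five functions. Section 5 adds one dimension, and § 6 returns to the algorithm.

## 4. The construction in the plane

Fix the final dimension $m_0\ge2$ and an integer $k\ge1$. Put $T=4k$ and $D=4^{m_0}$. In the $(q,y)$-plane let

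$$V_0=V_{T+2}=(20,0),\qquad V_1=(0,0),\qquad V_{T+1}=(12,8),$$

$$V_t=(q_t,\,8\omega^{T-t}),\qquad 2\le t\le T,$$

where $q_t=8$ for even $t$, $q_t=0$ for odd $t$, and $\omega>0$ is small. These points form the *base polygon*, whose *side* $t$ runs from $V_{t-1}$ to $V_t$. All paths are traversed so that $q$ changes at unit speed, and all slopes refer to this time parameter.

Each side has a type and a marked point, as follows. The last column will be used after Lemma 4.1.

| Side | Type | $q$ at the mark | Switch |
|---|---|---|---|
| $t\le T,\ t\equiv0 \pmod 4$ | steep | 3 | $\lambda_3\to\lambda_0$ |
| $t\le T,\ t\equiv1$ | steep | 2 | $\lambda_0\to\lambda_1$ |
| $t\le T,\ t\equiv2$ | gentle | 1 | $\lambda_1\to\lambda_2$ |
| $t\le T,\ t\equiv3$ | gentle | 2 | $\lambda_2\to\lambda_3$ |
| $T+1$ | steep | 10 | $\lambda_0\to\lambda_4$ |
| $T+2$ | steep | 14 | $\lambda_4\to\lambda_0$ |

A *hinge* is a function $wr_+=w\max(r,0)$, with $r$ affine and $0<w\le\infty$. When $w=\infty$ we call it a *wall* and read it as the constraint $r\le0$.

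A *circuit* in $R^m$, $2\le m\le m_0$, consists of a closed polygon $\Gamma$ divided into two consecutive runs $\Gamma^+$ and $\Gamma^-$, two affine functions $g^\pm$, and a finite list of hinges. One hinge is assigned to each edge as its *stop*. The objective on $\Gamma^\pm$ is $\phi+g^\pm$, where $\phi$ is the sum of the finite hinges. For each edge, $s_-\le s_+$ denote the left and right slopes of this objective along the line of the edge at its end, with the stop omitted. We require four properties.

**(C1)** The first two coordinates of $\Gamma$ travel around the base polygon one or more times. Each passage over a side consists of $m-1$ edges, and the last of them passes over the mark at an interior point, also called a mark. The runs $\Gamma^+$ and $\Gamma^-$ begin with the last edge of a passage over side $1$ and side $T+1$, respectively. The run $\Gamma^-$ has $2(m-1)$ edges.

**(C2)** The polygon satisfies every wall. If $wr_+$ is the stop of an edge, then $r$ has slope $r'>0$ on that edge and vanishes on the next $m-1$ edges, and

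$$s_+<0<s_-+wr'.$$

Any other wall that is tight at the end of the edge is tight on the whole edge.

**(C3)** Every edge over a steep side has $s_+<4^m-D$. At a mark over a gentle side, the left slope of the objective exceeds $-4^m$.

**(C4)** The last $m-1$ edges of each run are stopped by walls. Let $\mu^\pm$ be the last mark of $\Gamma^\pm$, which lies on the first of these edges. There are affine functions $\rho^\pm$ such that:

- $\rho^\pm$ vanishes on the first edge of $\Gamma^\mp$ and is positive at all other times;
- $\rho^\pm$ decreases strictly along the last $m-1$ edges of $\Gamma^\pm$;
- $\rho^\pm(\mu^\pm)=1$, and $\rho^\pm>1$ on $\Gamma^\pm$ before $\mu^\pm$;
- $\rho^-<1$ on $\Gamma^+$ up to and including $\mu^+$.

The *length* of the circuit is the number of marks on $\Gamma^+$. The number of edges of $\Gamma^+$ is $m-1$ times the length.

**LEMMA 4.1.** *For small $\omega$, the base polygon carries a circuit in $R^2$ of length $4k$ with $4k+2$ hinges.*

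*Proof.* Let $\Gamma^+$ consist of sides $1,\dots,T$. The walls $y\le8$, $q+y\le20$ and $y\ge0$ are the stops of sides $T$, $T+1$ and $T+2$, respectively.

For $t\le T$, put $\sigma_t=(-1)^t$, and let $\theta_t$ be the slope of $y$ on side $t$. Let $D_t=D$ on steep sides and $D_t=1$ on gentle sides. For $2\le t\le T$, write the line of side $t$ as $y=Y_t(q)$, and put

$$r_t=\frac{y-Y_t(q)}{\theta_t},\qquad w_t=D_{t-1}+D_t .$$

The hinge $w_t(r_t)_+$ is the stop of side $t-1$. Choose $g^+$ so that

$$\phi+g^+=\sum_{t=2}^T w_t(-r_t)_+-Dq .$$

On side $s\le T$, where $0<q<8$, the positive terms of this sum are those with $t>s$. The slope of $r_t$ there is $\theta_s/\theta_t-\sigma_s\sigma_t$, and $\theta_s/\theta_t\to0$ as $\omega\to0$. The slope of the objective therefore tends to

$$\sigma_s\sum_{t>s}\sigma_t(D_{t-1}+D_t)-\sigma_sD=-D_s .$$

No $r_t$ other than $r_s$ and $r_{s+1}$ vanishes at $V_s$. Hence $s_\pm\to-D_s$, and for $s<T$ we have $s_-+w_{s+1}r_{s+1}'\to D_{s+1}>0$.

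On $\Gamma^-$ the coordinate $q$ increases, so we take $g^-$ to be a large negative multiple of $q$. This gives (C1)–(C3).

For (C4), take $\rho^-=y/6$ and let $\rho^+$ be the appropriate multiple of $8-y$. The required inequalities hold because $y(\mu^-)=6$ and $y(\mu^+)\to3$. ∎

We now fix $\omega$ and define the five functions used on each level. For small $\delta>0$, the *switch point* of a side is the point $\delta$ time units before its mark. Let $\chi$ be an affine function that vanishes at the switch points of sides $T+1$ and $T+2$, normalized so that $\chi\to2q+4y-52$ as $\delta\to0$. On the base polygon, $\chi$ is positive between these two points and negative on the rest. Put

$$\begin{aligned}
\lambda_0&=q-2, &\lambda_1&=\lambda_0+2(2+\delta-q),\\
\lambda_2&=\lambda_1+(2-4\delta)(q-1+\delta),\qquad &\lambda_3&=\lambda_2+2(2+\delta-q),\\
\lambda_4&=\lambda_0+\chi .
\end{aligned}$$

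Let $G$ be the function of time that follows one $\lambda_j$ at a time and changes at the switch points according to the table. While $G$ follows $\lambda_j$, define

$$S=(\lambda_2-\lambda_j)_++(\lambda_3-\lambda_j)_+ .$$

One-sided slopes of $S$ are taken along the line of the current side, with $j$ held fixed.

**LEMMA 4.2.** *For small $\delta$ the following hold.*

(a) *$G$ is continuous. At each switch, the entering function minus the leaving function has slope $2+O(\delta)$.*

(b) *$G\ge\lambda_j$ for $j=0,1,4$, with equality only while $G$ follows $\lambda_j$, endpoints included.*

(c) *Up to and including the switch, the one-sided slopes of $S$ are within $O(\delta)$ of $[0,2]$ on a steep side. On a gentle side they are $O(\delta)$, the entering term being omitted at the switch.*

(d) *The slopes of $S$ are $O(\delta)$ at the end of every side, and at least $-2-O(\delta)$ at every mark.*

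*Proof.* Part (a) follows from the definitions and the identity $\lambda_0-\lambda_3=(2+4\delta)(q-3+\delta)$.

Up to $O(\delta)$, the functions $\lambda_0,\dots,\lambda_3$ are $q-2$, $2-q$, $q$ and $4-q$. They are followed only where $q\ge2+\delta$, $q\le2+\delta$, $q\ge1-\delta$ and $q\le3-\delta$, respectively. These ranges, the formulas for consecutive differences and the sign of $\chi$ give (b).

The differences $\lambda_2-\lambda_0$ and $\lambda_3-\lambda_1$ have slope $O(\delta)$. Before the switch, the only other difference in $S$ that can be positive is $\lambda_2-\lambda_3$ for $t\equiv0$, $\lambda_3-\lambda_0$ for $t\equiv1$, and $\lambda_2-\lambda_4$ on side $T+2$. Each has slope $2+O(\delta)$. This proves (c).

At a vertex of the base polygon, every difference in $S$ is identically zero, nearly constant, or strictly negative. Finally, no slope of $S$ exceeds $2+O(\delta)$ in absolute value. This proves (d). ∎

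## 5. Proof that one more dimension multiplies the length by $k$

**LEMMA 5.1.** *Let $2\le m<m_0$. A circuit in $R^m$ of length $n$ yields a circuit in $R^{m+1}$ of length at least $kn$, with $14k-5$ additional hinges.*

*Proof.* Write the points of $R^{m+1}$ as $(x,z)$, and put $K=2k-1$. The levels are numbered $d=0,\dots,K$, modulo $K+1$. Let $(\Gamma_d,g_d,\rho_d)$ stand for $(\Gamma^+,g^+,\rho^+)$ when $d$ is even and for $(\Gamma^-,g^-,\rho^-)$ when $d$ is odd.

**The parameters.** We choose $\nu,\delta,W,\varepsilon,L$ in this order. Take $0<\nu<1$ so small that

$$\nu^{-1}-1>\max_\Gamma\rho^\pm,\qquad \rho^-<1-\nu\ \text{ on }\Gamma^+\text{ up to }\mu^+ . \tag{5.1}$$

Put $h_d=1-\nu^d$ for $0\le d<K$, and $h_K=1$.

Take $\delta$ so small that the $2\delta$ time units preceding any mark lie in the interior of its edge, and the old objective is affine there. The *boarding point* of $\Gamma^\pm$ is the point $2\delta$ time units before $\mu^\pm$. Rescale $\rho^\pm$ to equal $1$ there. For small $\delta$, the inequalities (5.1) persist, $\rho^\pm>1$ on $\Gamma^\pm$ before the boarding point, and

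$$\rho^\pm(\mu^\pm)<1,\qquad 1-\nu^{K-1}\rho^+(\mu^+)<\rho^-(\mu^-). \tag{5.2}$$

The last inequality holds because both rescaled values tend to $1$ as $\delta\to0$.

Let $B$ bound the absolute slopes of the old objectives along their runs. Choose $W$ so that $W>B+1$ and $W|(\rho^\pm)'|>B+1$ at the boarding points. Put $\varepsilon_d=\varepsilon^{K-d}$ for $d<K$. The number $\varepsilon$ will be small and $L$ large. Below, $o(1)$ denotes a quantity that can be made arbitrarily small by choosing the parameters in the stated order.

**The polygon.** On level $d$, the point $x$ traverses $\Gamma_d$. Up to the boarding point we set

$$z=Lh_d+\varepsilon_dG\quad(d<K),\qquad z=L+\min(\chi,0)\quad(d=K).$$

Before the first switch of the level this is an affine function $Z_d(x)$, namely $Lh_d+\varepsilon_d\lambda_0$ or $L+\chi$. On level $K$, we have $z=L$ from the first switch to the boarding point, by (C1).

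From the boarding point to the end of $\Gamma_d$ we follow the *ramp*

$$z=R_d(x):=Z_{d+1}(x)-L_d\rho_d(x).$$

The constant $L_d$ is fixed by continuity at the boarding point, so $L_d/L\to h_{d+1}-h_d$ as $L\to\infty$. Only $L_K$ is negative. Since $\rho_d$ vanishes on the first edge of $\Gamma_{d+1}$, the path is continuous and stays in the hyperplane $z=R_d$ until the first switch of the next level.

Each passage over a side acquires exactly one new vertex, a switch point or a boarding point, in its last edge and before its mark. The new long run $\widehat\Gamma^+$ goes from the first switch of level $0$ to the first switch of level $K$. The remainder is $\widehat\Gamma^-$. Property (C1) follows. Levels $0,2,\dots,K-1$ contribute $kn$ marks to the long run.

The $m-1$ edges following a boarding point will be called *ramp edges*, and all others *level edges*.

**The hinges.** Keep the old hinges, as functions of $x$, and add the following.

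1. For $d<K$ and $0\le j\le4$, add a *track hinge* $w(Lh_d+\varepsilon_d\lambda_j-z)_+$. Its weight is $4^m/\varepsilon_d$ for $j=2,3$, and $W/\varepsilon_d$ otherwise. As an exception, the hinge with $d=0$, $j=1$ is a wall, the *floor*.
2. Add the wall $z\le L$, the *ceiling*.
3. For $d\le K$, add the *ramp hinge* $W\big((R_d-z)/L_d\big)_+$.
4. For $d<K$, add the *correcting hinge* $\big(\gamma_d(x)+C(h_d+h_{d+1}-2z/L)\big)_+$.

The affine functions $\gamma_d$ are specified below and do not depend on $\varepsilon$ or $L$. The constant $C$ satisfies $C(h_{d+1}-h_d)>\max_\Gamma|\gamma_d|$ for all $d<K$. There are $7K+2=14k-5$ new hinges. Put

$$\hat g^+=g^--z,\qquad \hat g^-=g^-+\Lambda z,$$

where $\Lambda$ is one more than the sum of the finite weights of the track hinges.

An edge ending over an old vertex keeps the old stop. An edge ending at a new vertex is stopped by the track hinge, ceiling or ramp hinge whose hyperplane the path enters there. Any $m-1$ consecutive old edges contain exactly one new vertex. Hence every stop vanishes on the next $m$ edges.

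**The walls.** On level edges the floor and ceiling are satisfied for large $L$, by Lemma 4.2(b) and the definition of $z$. Each is tight at the end of such an edge only if it is the stop or is tight throughout the edge.

At the end of a ramp edge, $z/L$ tends to a number strictly between $0$ and $1$, with two exceptions. At the end of ramp $K-1$ we have $z=L+\chi<L$. At the end of ramp $K$ we have $z=\varepsilon_0\lambda_0>\varepsilon_0\lambda_1$. Thus both new walls are slack at the ends of all ramp edges.

An old wall that is tight at a new vertex is tight on the whole old edge, since the vertex is interior to that edge. All statements about walls in (C2) follow.

**Slopes on ramp edges.** These edges lie over steep sides and are stopped by walls. It suffices to show that $s_+\to-\infty$ as $L\to\infty$.

By (C4), the slope of $z$ tends to $+\infty$ on ramps $0,\dots,K-1$, and to $-\infty$ on ramp $K$. The slopes of the old finite hinges, the ramp hinges and the correcting hinges stay bounded. On an ascending ramp the track hinges have nonpositive slopes, and the term $-z$ gives the conclusion. On the descending ramp it follows from the choice of $\Lambda$.

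**Slopes on level edges.** We must examine finitely many *test points*: the ends of level edges and the marks over gentle sides. Their $x$-coordinates do not depend on $\varepsilon$ or $L$. Fix a test point on level $c$. As $L\to\infty$,

$$\frac{R_d-z}{L_d}\longrightarrow\frac{h_{d+1}-h_c}{h_{d+1}-h_d}-\rho_d(x),$$

and the slope of the left side tends to $-\rho_d'$. There are five cases.

- If $c=d$, the limit is negative except at the boarding point, where this hinge is the stop.
- If $c=d+1$ modulo $K+1$, the limit is negative except over the first edge of $\Gamma_c$. There $\rho_d'=0$, so the hinge contributes $o(1)$ to the slope.
- If $d+1<c\le K$, the limit is negative.
- If $c<d<K$, the fraction is at least $\nu^{-1}-1$, so the limit is positive by (5.1).
- If $d=K$ and $0<c<K$, the limit is $h_c-\rho^-(x)$. It is negative for odd $c$, since then $\rho^-\ge1$. It is positive for even $c$, by (5.1).

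The track hinges of levels below $c$ vanish near the test point. Those of levels above $c$ are positive, and their dependence on $z$ contributes slopes of order $W\varepsilon$. Thus the ramp hinges and the track hinges of other levels, the stop excepted, together contribute the slope of

$$A_c=\sum_{c<d<K}\big[W(\lambda_0+\lambda_1+\lambda_4-\rho_d)+4^m(\lambda_2+\lambda_3)\big]-\iota_cW\rho^-$$

up to $o(1)$. Here $\iota_c=1$ for even $c\ge2$, and $\iota_c=0$ otherwise.

The correcting hinges with $d\ge c$ are positive and contribute the slopes of the $\gamma_d$, up to $o(1)$. The others vanish. Define $\gamma_{K-1},\dots,\gamma_0$ successively by

$$g^-+A_c+\sum_{c\le d<K}\gamma_d=g_c .$$

For $c=K$ this identity holds automatically.

The term $-z$ or $\Lambda z$ contributes $o(1)$, except on the last edge of each new run. On those two edges its slope is negative. They lie over steep sides and are stopped by walls, so this only helps.

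There remain the track hinges of level $c$ itself, when $c<K$. By Lemma 4.2(b), those with $j=0,1,4$ contribute nothing unless they are the stop. The other two sum to $4^mS$.

We conclude that, with the stop omitted and apart from the helpful term just mentioned, the slopes at a test point satisfy

$$\text{new slope}=\text{old slope}+4^m(\text{slope of }S)+o(1). \tag{5.3}$$

On level $K$ the term in $S$ is absent.

We can now check the inequalities. By convexity, the old slopes at a new vertex are at most the value $s_+$ of the old edge containing it. Over a gentle side, (5.3) and Lemma 4.2(c),(d) therefore preserve $s_+<0$. Over a steep side they give

$$s_+<4^m-D+2\cdot4^m+o(1)<4^{m+1}-D\le0 .$$

At an old vertex, the contribution of $S$ is nonnegative up to $o(1)$. Hence $s_-+wr'>0$ is preserved.

At a new vertex over a steep side, either the stop is a wall, or $wr'>B+1-o(1)$ while $s_-\ge-B-o(1)$.

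At a new vertex over a gentle side, (C3) gives $s_->-4^m-o(1)$, while $wr'=2\cdot4^m+o(1)$.

Finally, at a mark over a gentle side, the new left slope exceeds $-3\cdot4^m-o(1)>-4^{m+1}$. This completes (C2) and (C3).

**The ends of the runs.** The last $m$ edges of each new run are $m-1$ ramp edges and one edge ending on the ceiling or floor. All are stopped by walls. Before normalization, put

$$\hat\rho^+=(L-z)+\rho^+,\qquad \hat\rho^-=(z-\varepsilon_0\lambda_1)+\rho^- .$$

Each is a sum of two terms that are nonnegative on the polygon, and both terms vanish exactly on the first edge of the opposite new run. For large $L$, each function decreases strictly on the last ramp of its run. It also decreases on the last edge, where it equals $-\chi$ or $\varepsilon_0(\lambda_0-\lambda_1)$.

Let $\zeta=\lim z/L$, so that $\hat\rho^+/L\to1-\zeta$ and $\hat\rho^-/L\to\zeta$, uniformly on the polygon. On $\widehat\Gamma^+$ we have $\zeta\le h_{K-1}$ up to the last boarding point. From there $\zeta$ increases, reaching $1-\nu^{K-1}\rho^+(\mu^+)>h_{K-1}$ at the last mark. On $\widehat\Gamma^-$ we have $\zeta=1$ up to the boarding point. From there $\zeta$ decreases, reaching $\rho^-(\mu^-)<1$ at the last mark.

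These facts and (5.2) give the remaining inequalities of (C4) for large $L$, once each $\hat\rho^\pm$ is divided by its value at the last mark of its run. ∎

## 6. Proof of the lower bound

We now apply the algorithm to the long run of the final circuit.

**THEOREM 6.1.** *Let $m\ge2$ and $k=\lfloor N/(14(m-1))\rfloor\ge1$, and fix any data. There is a nonempty open set of coefficients in (1.1) for each of which the following hold at every sufficiently small scale.*

(a) *The value of $f$ decreases strictly at each of the first $4(m-1)k^{m-1}$ steps.*

(b) *If $m\ge3$, then after $3(m-1)k^{m-2}$ steps the error $f(p_n)-\min f$ still exceeds half its initial value.*

*Proof.* Take $m_0=m$. Lemmas 4.1 and 5.1 give a circuit in $R^m$ whose long run has at least $4(m-1)k^{m-1}$ edges. It has $4k+2+(m-2)(14k-5)<N$ hinges.

Give every wall a large finite weight. By (C2), a wall that is not the stop of an edge contributes nothing to the slopes at its end. Hence $s_+<0<s_-+wr'$ holds on every edge.

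Write each hinge as $\frac w2|r|+\frac w2r$. The objective of $\Gamma^+$ becomes a sum of absolute values plus an affine function $g$. Replace $g$ by $|g+C_0|$, with $C_0$ so large that $g+C_0>0$ on $\Gamma$. Add constant terms until there are $N$ terms, and call the result $f$.

At the end of an edge of $\Gamma^+$ with stop $wr_+$, the one-sided slopes of $f-\frac w2|r|$ are $s_\pm+\frac w2r'$. They lie strictly between $-\frac w2r'$ and $\frac w2r'$. Thus this term stops the line of the edge in the sense of § 2.

The stop of each edge has nonzero slope on that edge and zero slope on the next $m-1$ edges. The matrix of slopes of $m$ consecutive stops on their $m$ edges is therefore triangular and nonsingular. In particular, the first $m$ edge vectors of $\Gamma^+$ are independent. Choose affine coordinates in which $\Gamma^+$ starts at $p_1$ and these vectors are $v^1,\dots,v^m$.

The set (2.1) now contains the $n$th edge, and the same triangularity shows that it is a line, cut out transversally. Hence edge descent follows $\Gamma^+$ and decreases $f$ at every step. Transversality and stopping are stable, so the same terms are met for all nearby coefficients. Remove from this neighborhood the coefficients for which some $\langle a_i,u_j\rangle$ vanishes. Lemma 2.2 then gives (a).

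For (b), consider the last application of Lemma 5.1. At least

$$(m-1)(4k^{m-2}-1)\ge3(m-1)k^{m-2}$$

edges of the long run precede the first ramp. The decrease of the objective along them stays bounded as $L\to\infty$, whereas the decrease along that ramp tends to infinity. Take $L$ large and the neighborhood small. ∎

The open set in Theorem 6.1 meets the set of full measure in Theorem 2.1. So for each fixed $m$, the order $N^{m-1}$ in Theorem 2.1 cannot be improved. Taking $N=28(m-1)$ gives at least $(m-1)2^{m+1}$ steps. The restriction to small scales costs nothing in the lower bound, since dilating $f$ about $p_1$ gives an example at scale $1$ for the prescribed data.

The delay also occurs for functions that satisfy the smoothness and convexity assumptions of [4].

**COROLLARY.** *Let $m\ge3$, let $k\ge1$ be as above, and fix any data. There is an analytic function*

$$f_\eta(x)=\sum_{i=1}^N\sqrt{r_i(x)^2+\eta^2},$$

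*with positive definite Hessian and with $f_\eta(x)\to\infty$ as $\|x\|\to\infty$, on which the algorithm at scale $1$ fails to halve the initial error in $3(m-1)k^{m-2}$ steps.*

*Proof.* Take $f$ from Theorem 6.1(b), dilated so that the scale is $1$. Its vectors $a_i$ span $R^m$, which gives the stated properties of $f_\eta$ for every $\eta>0$. Also $|f_\eta-f|\le N\eta$.

Each of the finitely many line minimizations in question has a unique solution for $f$, by Lemma 2.2. By convexity and induction on the step, the points computed for $f_\eta$ tend to those computed for $f$ as $\eta\to0$. The strict inequality in Theorem 6.1(b) therefore persists for small $\eta$. ∎
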